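\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Jm}{J^{\varepsilon}_{\min}}
\newcommand{\KD}{K^{\varepsilon,\to}_D}

\begin{document}

\title{\textbf{A short proof that extendibility limits one-shot, one-way key distillation and private communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amount of secret key obtainable from a quantum state or channel with one-way public communication is difficult to evaluate. Singh and Wilde bounded it from above, in the one-shot setting, in terms of a hypothesis-testing probability $J$ that is computable by a semidefinite program. We give a short, self-contained proof of their bounds for finite-dimensional states and channels. We show that a key with $k$ values and infidelity at most $\varepsilon$ can be distilled only if $\sqrt{J(1-\varepsilon)}-\sqrt{\varepsilon(1-J)}\le 1/k$. Under their hypothesis $J>\varepsilon$, this is exactly their bound. The proof rests on the fact that comparing Alice's key with Bob's commutes with comparing it with an eavesdropper's. This fact yields one identity, and the Cauchy--Schwarz inequality, applied to each of its two terms, gives the bound already solved for $k$.
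\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Two parties, Alice and Bob, who share a noisy quantum state or channel can try to turn it into a secret key. If public messages travel only from Alice to Bob, then an eavesdropper, Eve, hears every instruction that Bob receives and can carry it out on a system of her own. Alice and Bob can therefore succeed only if their joint state is distinguishable from every state that Alice might share with Eve. Singh and Wilde turned this observation into efficiently computable converse bounds~\cite{SW25}. Our purpose is to give a proof of those bounds that is almost as short as the observation. We discuss states first and channels second.

\subsection{Secret-key distillation from states}

Achievable key lengths under local operations and one-way classical communication (one-way LOCC) were found in~\cite{DW05,RR12}. A general converse was given in~\cite{WTB17}, but it involves an optimization over separable states. The converse in~\cite[Theorem~2]{SW25} instead uses the smooth-min version of the unextendible entanglement of~\cite{WWW24}, which is given by a semidefinite program. (We follow the numbering of the arXiv version of~\cite{SW25}.) A different family of computable bounds, which measure the divergence from symmetrically extendible states, was obtained later in~\cite{SHPW25}.

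The proof in~\cite{SW25} starts from a structural lemma on purifications of private states, taken from~\cite{WWW24}. It applies Uhlmann's theorem, twirls over the unitary group, and evaluates the fidelity of two isotropic states. Two quadratic inequalities are then solved in succession, each with its own case analysis. The proof given here needs none of these steps.

\subsection{Private communication over channels}

The private capacity of a quantum channel was introduced in~\cite{CWY04,Dev05}. Its one-shot, forward-assisted version is bounded in~\cite[Theorem~4]{SW25} by the same formula as for states, evaluated on the unextendible entanglement of the channel~\cite{SW24}. The passage from states to channels requires the formula to be monotone, which is established there by differentiation. In the form obtained here, monotonicity can be read off directly.

\subsection{Methods used in this work}

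We keep the strategy of~\cite{SW25}, which is to use the privacy test of~\cite{HHH08,WTB17} to distinguish the Alice--Bob state from the Alice--Eve state. Letting Eve imitate Bob is the standard reason that one-way LOCC channels are two-extendible~\cite{KDWW19,WWW24}. The difficulty lies in showing that Bob and Eve cannot both pass a privacy test with Alice with high probability. Lemma~\ref{lem:tradeoff} does this.

The closest precedent for that lemma is a result of Wilde~\cite[Lemma~3.2]{Wil26}, proved in the course of a strong converse for degradable channels: the product of two privacy tests with disjoint receivers has norm $1/k$. His proof parametrizes the ranges of the tests by isometries and follows the twisting unitaries through their product. Related overlap estimates appear in the proof of~\cite[Theorem~1]{SHPW25} and, for entanglement tests, in~\cite{KBK26}. Converting the overlap of two projections into a trade-off between their probabilities is the uncertainty relation of Landau and Pollak~\cite{LP61} (see~\cite{BZP14} for mixed states). Lemma~\ref{lem:tradeoff} can be deduced from these two results, and we claim neither of them.

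Our proof invokes neither result. It factors the product of the two tests through two commuting key comparisons, so that no calculation with the shield systems is needed, and it obtains the trade-off in a single estimate. Projections that check just one player's guess were used in a similar spirit in the proof of~\cite[Theorem~3]{TFKW13}. To our knowledge, the factorization and the resulting derivation of the bounds of~\cite{SW25} have not appeared before.

\subsection{Summary of results and organization of the paper}

We prove both one-shot theorems of~\cite{SW25} in full, for finite-dimensional systems. The bounds have the same values as the original ones and, like them, require $J>\varepsilon$. We do not revisit the $n$-shot and asymptotic results that are derived from the one-shot bounds there. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{|p{5cm}|p{4.6cm}|p{5cm}|}
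\hline
Step & In~\cite{SW25} & In this paper\\
\hline\hline
Bounding Eve's probability of passing the privacy test & Lemmas 1 and 2, Appendix~C & One identity and Cauchy--Schwarz (Lemma~\ref{lem:tradeoff})\\
\hline
Solving for the key size & Appendix D & Already solved in~\eqref{eq:main}\\
\hline
Monotonicity of the bound & Lemma 3, Appendix E & Visible in~\eqref{eq:main}\\
\hline
\end{tabular}
\caption{The main steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

The paper is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim}: Notation, private states, distillable key, and unextendible entanglement.
\item Section~\ref{sec:states}: The complete proof of the bound for states.
\item Section~\ref{sec:channels}: The bound for channels.
\item Appendix~\ref{app:equiv}: The known equivalence of key distillation and private communication, which is needed only to phrase the channel bound as a bound on private capacity.
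\end{itemize}

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Quantum states and channels}

All systems are finite dimensional, all alphabets are finite, and identity factors are often omitted. The fidelity of two states is $F(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1^2$. It does not decrease when the same channel is applied to both states~\cite[Chapter~3]{Wat18}.

Given a state $\Omega$, we write $\langle G\rangle\coloneqq\Tr[\Omega G]$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt inner product of $G^\dagger\sqrt\Omega$ and $H\sqrt\Omega$ reads
\begin{equation}\label{eq:cs}
|\langle GH\rangle|\le\sqrt{\langle GG^\dagger\rangle}\sqrt{\langle H^\dagger H\rangle}.
\end{equation}

A one-way LOCC channel has the form
\begin{equation}\label{eq:locc}
\mathcal L=\sum_x\mathcal E^x_{A\to A'A''}\otimes\mathcal D^x_{B\to B'B''},
\end{equation}
where the $\mathcal E^x$ are completely positive maps whose sum is trace preserving, and each $\mathcal D^x$ is a channel. The label $x$ is Alice's public message.

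\subsection{One-way secret-key distillation}

Let $A'$ and $B'$ be key systems of dimension $k$, and let $\Phi_{A'B'}$ be the projection onto $k^{-1/2}\sum_{i=0}^{k-1}\ket i\ket i$. A private state~\cite{HHHO09} and its privacy test~\cite{HHH08,WTB17} are, respectively,
\begin{equation}
\gamma\coloneqq V(\Phi_{A'B'}\otimes\tau_{A''B''})V^\dagger,
\qquad
\Pi\coloneqq V(\Phi_{A'B'}\otimes I_{A''B''})V^\dagger.
\end{equation}
Here $\tau$ is any state of the shield systems $A''B''$, and the twisting unitary is $V\coloneqq\sum_i\proj i_{A'}\otimes U^i_{A''B''}$ for some unitaries $U^i$. The projection $\Pi$ accepts $\gamma$ with certainty. Monotonicity of fidelity under the measurement $\{\Pi,I-\Pi\}$ therefore gives, as in~\cite[Lemma~9]{WTB17},
\begin{equation}\label{eq:pass}
\Tr[\Pi\eta]\ge F(\eta,\gamma)\qquad\text{for every state }\eta.
\end{equation}

\begin{definition}[One-shot, one-way distillable key]
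Let $\varepsilon\in[0,1]$. A key size $k\in\mathbb N$ is $\varepsilon$-achievable from $\rho_{AB}$ if $F(\mathcal L(\rho),\gamma)\ge1-\varepsilon$ for some one-way LOCC channel $\mathcal L$ and some private state $\gamma$ with key dimension $k$. The quantity $\KD(\rho_{AB})$ is the supremum of $\log_2k$ over all such $k$.
\end{definition}

The size $k=1$ is always achievable, so $\KD(\rho_{AB})\ge0$.

\subsection{Smooth-min unextendible entanglement}

The least type-II error in testing $\rho$ against $\sigma$, with type-I error at most $\varepsilon$, is
\begin{equation}\label{eq:beta}
\beta_\varepsilon(\rho\|\sigma)\coloneqq\min\{\Tr[\Lambda\sigma]:0\le\Lambda\le I,\ \Tr[\Lambda\rho]\ge1-\varepsilon\}.
\end{equation}
Following~\cite{SW25}, we set
\begin{equation}\label{eq:J}
\Jm(\rho_{AB})\coloneqq\sup_{\omega_{ABE}}\{\beta_\varepsilon(\rho_{AB}\|\omega_{AE}):\omega_{AB}=\rho_{AB}\},
\end{equation}
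where $\omega$ ranges over states and $E$ is a copy of $B$, identified with $B$ inside $\beta_\varepsilon$. The smooth-min unextendible entanglement of $\rho_{AB}$ is $-\frac12\log_2\Jm(\rho_{AB})$. The test $\Lambda=(1-\varepsilon)I$ shows that
\begin{equation}\label{eq:range}
0\le\Jm(\rho_{AB})\le1-\varepsilon.
\end{equation}

\section{Limits on secret-key distillation from bipartite states}\label{sec:states}

Give Eve a key system $E'$ and a shield $E''$ that are copies of $B'$ and $B''$. For a privacy test $\Pi$ with key dimension $k$, write $\Pi_B$ for the test acting on $A'B'A''B''$ and $\Pi_E$ for the same test acting on $A'E'A''E''$.

\begin{lemma}\label{lem:tradeoff}
For every state $\Omega$ of $A'A''B'B''E'E''$, the probabilities $p\coloneqq\langle\Pi_B\rangle$ and $q\coloneqq\langle\Pi_E\rangle$ satisfy
\begin{equation}\label{eq:tradeoff}
\sqrt{pq}-\sqrt{(1-p)(1-q)}\le\frac1k.
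\end{equation}
\end{lemma}

\begin{proof}
Consider the projections that compare Alice's key with Bob's and with Eve's:
\begin{equation}
C_B\coloneqq\sum_i\proj i_{A'}\otimes\proj i_{B'},
\qquad
C_E\coloneqq\sum_i\proj i_{A'}\otimes\proj i_{E'}.
\end{equation}
They are diagonal in the key bases and do not act on the shields, so they commute with each other and with the twisting unitaries. We have
\begin{equation}\label{eq:keys}
\Pi_BC_B=\Pi_B,\qquad \Pi_BC_E\Pi_B=\frac1k\Pi_B.
\end{equation}
Indeed, both identities hold with $\Phi_{A'B'}$ in place of $\Pi_B$, the second because $\Phi_{A'B'}\proj i_{A'}\Phi_{A'B'}=\Phi_{A'B'}/k$, and conjugating by $V$ gives~\eqref{eq:keys}. In words, once Bob passes the test, his key is certainly correct and Eve's is correct with probability $1/k$. In the same way, $C_E\Pi_E=\Pi_E$ and $\Pi_EC_B\Pi_E=\Pi_E/k$.

Now insert the two comparisons between the tests and exchange them:
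\begin{equation}\label{eq:swap}
\Pi_B\Pi_E=\Pi_BC_BC_E\Pi_E=(\Pi_BC_E)(C_B\Pi_E).
\end{equation}
Since $\langle(\Pi_B-pI)(\Pi_E-qI)\rangle=\langle\Pi_B\Pi_E\rangle-pq$, it follows that
\begin{align}
pq&=\big\langle(\Pi_BC_E)(C_B\Pi_E)\big\rangle-\big\langle(\Pi_B-pI)(\Pi_E-qI)\big\rangle\\
&\le\sqrt{\frac pk}\sqrt{\frac qk}+\sqrt{p(1-p)}\sqrt{q(1-q)},
\end{align}
where the inequality is~\eqref{eq:cs} applied to each term. If $pq>0$, divide by $\sqrt{pq}$. If $pq=0$, then~\eqref{eq:tradeoff} holds trivially.
\end{proof}

The bound on distillable key follows by letting Eve run Bob's half of the protocol.

\begin{theorem}[Bound for states; cf.~{\cite[Theorem~2]{SW25}}]\label{thm:states}
Let $\varepsilon\in[0,1]$, let $\rho_{AB}$ be a finite-dimensional state, and put $J\coloneqq\Jm(\rho_{AB})$. Every key size $k$ that is $\varepsilon$-achievable from $\rho_{AB}$ satisfies
\begin{equation}\label{eq:main}
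\sqrt{J(1-\varepsilon)}-\sqrt{\varepsilon(1-J)}\le\frac1k.
\end{equation}
Consequently, if $J>\varepsilon$, then
\begin{align}
\KD(\rho_{AB})&\le-\log_2\!\left(\sqrt{J(1-\varepsilon)}-\sqrt{\varepsilon(1-J)}\right)\label{eq:short}\\
&=\frac12\log_2\!\left[\left(\frac{\sqrt{J(1-J)}+\sqrt{\varepsilon(1-\varepsilon)}}{J-\varepsilon}\right)^2+1\right].\label{eq:long}
\end{align}
Moreover, $\KD(\rho_{AB})=0$ whenever
\begin{equation}\label{eq:threshold}
J>\frac14+\frac\varepsilon2+\frac{\sqrt{3\varepsilon(1-\varepsilon)}}2.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $F(\mathcal L(\rho),\gamma)\ge1-\varepsilon$, with $\mathcal L$ as in~\eqref{eq:locc} and $\gamma$ a private state of key dimension $k$. Let $\Pi$ be its privacy test. Put $\Lambda\coloneqq\mathcal L^\dagger(\Pi)$, where $\mathcal L^\dagger$ is the adjoint of $\mathcal L$, so that $0\le\Lambda\le I$. For any extension $\omega_{ABE}$ in~\eqref{eq:J}, apply Lemma~\ref{lem:tradeoff} to the state
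\begin{equation}
\Omega\coloneqq\sum_x\left(\mathcal E^x_{A\to A'A''}\otimes\mathcal D^x_{B\to B'B''}\otimes\mathcal D^x_{E\to E'E''}\right)(\omega_{ABE}).
\end{equation}
Each $\mathcal D^x$ is trace preserving, so the Alice--Bob and Alice--Eve marginals of $\Omega$ are $\mathcal L(\rho_{AB})$ and $\mathcal L(\omega_{AE})$. Hence
\begin{equation}
p=\Tr[\Lambda\rho_{AB}]\ge1-\varepsilon,
\qquad
q=\Tr[\Lambda\omega_{AE}]\ge\beta_\varepsilon(\rho_{AB}\|\omega_{AE}).
\end{equation}
The first inequality is~\eqref{eq:pass}. It makes $\Lambda$ feasible in~\eqref{eq:beta}, which gives the second. The left-hand side of~\eqref{eq:tradeoff} is continuous and nondecreasing in each of $p$ and $q$. Substituting these lower bounds and taking the supremum over $\omega$ proves~\eqref{eq:main}.

It remains to rewrite~\eqref{eq:main}. Put $J=\sin^2\phi$ and $\varepsilon=\sin^2\theta$ with $\phi,\theta\in[0,\pi/2]$, so that~\eqref{eq:main} reads $\sin(\phi-\theta)\le1/k$. If $J>\varepsilon$, then this sine is positive, which gives~\eqref{eq:short}. Furthermore,
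\begin{equation}
\frac{\sqrt{J(1-J)}+\sqrt{\varepsilon(1-\varepsilon)}}{J-\varepsilon}
=\frac{\sin(\phi+\theta)\cos(\phi-\theta)}{\sin(\phi+\theta)\sin(\phi-\theta)}=\cot(\phi-\theta),
\end{equation}
so~\eqref{eq:long} is the identity $1/\sin^2=\cot^2+1$.

Finally, assume~\eqref{eq:threshold}, whose right-hand side equals $\sin^2(\theta+\pi/6)$. By~\eqref{eq:range} we have $1-\varepsilon\ge J>1/4$, so $\theta+\pi/6<\pi/2$, and therefore $\phi>\theta+\pi/6$. Then $1/k\ge\sin(\phi-\theta)>1/2$, which forces $k=1$.
\end{proof}

\section{Forward-assisted private communication from channels}\label{sec:channels}

In this section we recall the channel quantities of~\cite{SW25} and deduce their bound from Theorem~\ref{thm:states}.

\subsection{One-shot, one-way distillable key and private capacity of a channel}

In a key-distillation protocol for a channel $\mathcal N_{A\to B}$, Alice's local preparation produces a public message $x$ together with systems $A'A''A$. We describe it by positive semidefinite operators $\xi^x_{A'A''A}$ whose traces sum to one. She sends $A$ through $\mathcal N$, and Bob applies a channel $\mathcal D^x_{B\to B'B''}$. The output is
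\begin{equation}\label{eq:output}
\eta\coloneqq\sum_x(\mathcal D^x\circ\mathcal N)(\xi^x).
\end{equation}
A key size $k$ is $\varepsilon$-achievable from $\mathcal N$ if some such output has fidelity at least $1-\varepsilon$ with a private state of key dimension $k$. The supremum of $\log_2k$ over these sizes is $\KD(\mathcal N)$.

For private communication, let $W\colon A\to BZ$ be an isometric extension of $\mathcal N$. To send $m\in\{0,\dots,k-1\}$, Alice prepares a state $\sum_x\proj x_X\otimes\rho^{m,x}_A$, announces $x$, and transmits $A$. Bob measures with a POVM $\{M^x_j\}_j$ and records his estimate $j$ in $B'$. The eavesdropper holds the public message $X$ and the environment $Z$. The final state and the error of the code are
\begin{align}
\zeta^m_{B'XZ}&\coloneqq\sum_{j,x}\proj j_{B'}\otimes\proj x_X\otimes\Tr_B\!\left[M^x_jW\rho^{m,x}W^\dagger\right],\\
p_{\mathrm{err}}&\coloneqq\min_{\sigma_{XZ}}\max_m\left(1-F(\zeta^m_{B'XZ},\proj m_{B'}\otimes\sigma_{XZ})\right),\label{eq:perr}
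\end{align}
where the minimum is over states. The one-shot forward-assisted private capacity $P^{\varepsilon,\to}(\mathcal N)$ is the supremum of $\log_2k$ over codes with $p_{\mathrm{err}}\le\varepsilon$. As noted in~\cite[Section~6.1]{SW25}, the two tasks are equivalent.

\begin{proposition}\label{prop:equiv}
For every finite-dimensional channel $\mathcal N$ and $\varepsilon\in[0,1]$, we have $P^{\varepsilon,\to}(\mathcal N)=\KD(\mathcal N)$.
\end{proposition}

\begin{proof}
The standard argument is written out in Appendix~\ref{app:equiv}.
\end{proof}

\subsection{Upper bound on the one-shot private capacity of a channel}

The channel counterpart of~\eqref{eq:J} is~\cite{SW24,SW25}
\begin{equation}\label{eq:Jch}
\Jm(\mathcal N)\coloneqq\sup_{\mathcal P}\inf_{\psi_{RA}}\beta_\varepsilon\big(\mathcal N(\psi)\,\big\|\,\Tr_B[\mathcal P(\psi)]\big).
\end{equation}
Here $\mathcal P_{A\to BE}$ ranges over channels with $E\cong B$ and $\Tr_E\circ\,\mathcal P=\mathcal N$, and $\psi_{RA}$ ranges over states with an arbitrary reference system $R$.

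\begin{theorem}[Bound for channels; cf.~{\cite[Theorem~4]{SW25}}]\label{thm:channels}
Let $\varepsilon\in[0,1]$, and let $\mathcal N_{A\to B}$ be a finite-dimensional channel for which $J\coloneqq\Jm(\mathcal N)>\varepsilon$. Then
\begin{equation}
P^{\varepsilon,\to}(\mathcal N)=\KD(\mathcal N)\le-\log_2\!\left(\sqrt{J(1-\varepsilon)}-\sqrt{\varepsilon(1-J)}\right),
\end{equation}
and the right-hand side equals the expression in~\eqref{eq:long}.
\end{theorem}

\begin{proof}
Take a protocol that achieves key size $k$ with error at most $\varepsilon$. Set $R\coloneqq XA'A''$ and $\psi_{RA}\coloneqq\sum_x\proj x_X\otimes\xi^x$. The output~\eqref{eq:output} is obtained from the bipartite state $\mathcal N(\psi)$ by one-way LOCC: Alice measures $X$, and Bob applies $\mathcal D^x$. Thus~\eqref{eq:main} holds with $\Jm(\mathcal N(\psi))$ in place of $J$.

For every $\mathcal P$ in~\eqref{eq:Jch}, the state $\mathcal P(\psi)$ extends $\mathcal N(\psi)$, so $\Jm(\mathcal N)\le\Jm(\mathcal N(\psi))$. The left-hand side of~\eqref{eq:main} is nondecreasing in $J$, so~\eqref{eq:main} also holds for $J=\Jm(\mathcal N)$. Both forms of the bound on $\KD(\mathcal N)$ follow as in Theorem~\ref{thm:states}, and Proposition~\ref{prop:equiv} completes the proof.
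\end{proof}

\section{Conclusion}

We have derived the one-shot unextendibility bounds of Singh and Wilde from the two properties of a privacy test in~\eqref{eq:keys}: the receiver's key agrees with Alice's, and an outsider can only guess it. In terms of angles, both bounds say that $\arcsin\sqrt J\le\arcsin\sqrt\varepsilon+\arcsin(1/k)$. This form also explains the hypothesis $J>\varepsilon$, without which the inequality holds for every $k$.

The bounds of~\cite{SHPW25} reach larger errors by using many copies of Bob's system. One direction for further work is to apply~\eqref{eq:swap} to several eavesdroppers at once, in search of a state-dependent bound that remains informative when $J\le\varepsilon$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

One direction is the coherent implementation of a private code~\cite{HHHO09,WTB17} (see also~\cite[Lemma~3.1]{Wil26}), and the other is the one-time pad. Both use Uhlmann's theorem~\cite[Chapter~3]{Wat18}: if $\ket u_{SS'}$ and $\ket v_{SS'}$ purify $\rho_S$ and $\sigma_S$, then $\langle u|U_{S'}|v\rangle=\sqrt{F(\rho,\sigma)}$ for some unitary $U_{S'}$. As a consequence, for every extension of $\rho$ there is an extension of $\sigma$ whose fidelity with it is $F(\rho,\sigma)$.

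\medskip
\noindent\textbf{From a private code to a key.}
Take a code with $k$ messages and error at most $\varepsilon$, and let $\sigma_{XZ}$ attain the minimum in~\eqref{eq:perr}. Choose $A''$ of dimension at least $\dim(AXZ)$, and let $\ket{\rho^{m,x}}_{A''A}$ be a subnormalized vector purifying $\rho^{m,x}$. Let Bob decode with the isometry
\begin{equation}
T^x\coloneqq\sum_j\ket j_{B'}\otimes\left(\ket j\otimes\ket x\otimes\sqrt{M^x_j}\right),
\end{equation}
where the three output factors in parentheses form $B''$. Because $B''$ holds copies of $j$ and $x$, the vector
\begin{equation}
\ket{u^m}\coloneqq\sum_x\ket x_X\otimes T^xW\ket{\rho^{m,x}}
\end{equation}
purifies $\zeta^m_{B'XZ}$, with purifying system $A''B''$. Fix a purification $\ket\tau_{A''B''XZ}$ of $\sigma_{XZ}$. By Uhlmann's theorem, there are unitaries $U^m_{A''B''}$ such that the inner product of $\ket{u^m}$ with $\ket m_{B'}\otimes U^m\ket\tau$ is real and at least $\sqrt{1-\varepsilon}$. Averaging over $m$, the same is true of the inner product of
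\begin{equation}
\frac1{\sqrt k}\sum_m\ket m_{A'}\ket{u^m}
\qquad\text{and}\qquad
\frac1{\sqrt k}\sum_m\ket m_{A'}\ket m_{B'}\otimes U^m\ket\tau.
\end{equation}
Now trace out $XZ$. The second vector becomes a private state. The first becomes the output~\eqref{eq:output} of the protocol with $\mathcal D^x=T^x(\cdot)(T^x)^\dagger$ and $\xi^x=\proj{\xi^x}$, where $\ket{\xi^x}\coloneqq k^{-1/2}\sum_m\ket m_{A'}\ket{\rho^{m,x}}$. Their fidelity is at least $1-\varepsilon$, so $\KD(\mathcal N)\ge P^{\varepsilon,\to}(\mathcal N)$.

\medskip
\noindent\textbf{From a key to a private code.}
Suppose that the output~\eqref{eq:output} satisfies $F(\eta,\gamma)\ge1-\varepsilon$, where $\gamma$ has key dimension $k$. The state $\tilde\eta\coloneqq\sum_x\proj x_X\otimes\mathcal D^x(W\xi^xW^\dagger)$ extends $\eta$ to $XZ$, so $\gamma$ has an extension $\tilde\gamma$ with $F(\tilde\eta,\tilde\gamma)\ge1-\varepsilon$. The marginal of $V^\dagger\tilde\gamma V$ on $A'B'$ is the pure state $\Phi_{A'B'}$. Hence $\tilde\gamma=V(\Phi_{A'B'}\otimes\tilde\tau_{A''B''XZ})V^\dagger$ for some state $\tilde\tau$. Measuring the keys of $\tilde\gamma$ and discarding its shields therefore gives $\frac1k\sum_i\proj{ii}_{A'B'}\otimes\tilde\tau_{XZ}$.

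To send $m$, Alice runs her part of the protocol, measures $A'$ with outcome $a$, and announces $y=m+a\bmod k$ along with $x$. Bob applies $\mathcal D^x$, measures $B'$ with outcome $b$, and outputs $y-b\bmod k$. Both discard their shields. For each $m$, the final state of this code is the image of $\tilde\eta$ under a channel that maps $\tilde\gamma$ to $\proj m\otimes(I_Y/k)\otimes\tilde\tau_{XZ}$, where $Y$ holds $y$. The state $(I_Y/k)\otimes\tilde\tau_{XZ}$ does not depend on $m$, so monotonicity of fidelity gives $p_{\mathrm{err}}\le\varepsilon$. Thus $P^{\varepsilon,\to}(\mathcal N)\ge\KD(\mathcal N)$.\qed

\end{document}
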